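\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\1}{\mathbf{1}}

\title{Minimax Optimal Algorithms for Adversarial Kernelized Bandits:\\
$\Theta(\sqrt{T\gamma_T})$ Regret for the Squared Exponential\\ and Other Stationary Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study kernelized bandits in which an adaptive adversary selects each reward function from a ball of a known reproducing kernel Hilbert space. Iwazaki proved an $O(\sqrt{T\gamma_T\log|\X|})$ regret bound for this problem, where $T$ is the horizon, $\gamma_T$ is the maximum information gain, and $\X$ is the domain. We strengthen it, for every kernel, to a chaining bound. For kernels on $[0,1]^d$ with a radially decreasing spectral density and a mild tail condition, this gives $O(\sqrt{T\gamma_T}\log\log T)$ regret, and $O(\sqrt{T\gamma_T})$ regret when $\gamma_T$ grows regularly. We prove a matching $\Omega(\sqrt{T\gamma_T})$ lower bound when the growth rate of $\gamma_T$ is polylogarithmic or polynomial. In particular, the minimax regret for the squared exponential kernel is $\Theta(\sqrt{T(\log T)^{d+1}(\log\log T)^{-d}})$. The previous lower bound was $\Omega(\sqrt{T(\log T)^{d/2-1}})$.
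\end{abstract}

\section{Introduction}
In the kernelized bandit (KB) problem, a learner collects rewards from unknown functions whose smoothness is described by a kernel~\cite{srinivas}. The stochastic version fixes one reward function for all rounds. The adversarial version lets the environment replace it at every round, possibly in response to the learner's past actions.

Iwazaki~\cite{iwazaki} showed that a kernelized Exp3 algorithm has adversarial regret $O(\sqrt{T\gamma_T\log|\X|})$ on a finite domain $\X$ and $O(\sqrt{T\gamma_T\log T})$ on $[0,1]^d$, where $\gamma_T$ is the maximum information gain (MIG). The same paper gives lower bounds for the squared exponential (SE) and Mat\'ern kernels. Neither matches the upper bound, and for the SE kernel the gap is a power of $\log T$ that grows with $d$. This paper improves both sides and determines the minimax regret, up to constant factors, for a class of kernels that contains both examples.

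\paragraph{Contributions.}
\begin{itemize}
\item In Sec.~\ref{sec:alg}, we propose \textbf{chained kernelized Exp3}. For every kernel, its regret is bounded by a sum over scales, in which the entropy of each scale is multiplied only by the effective dimension that remains at that scale (Theorem~\ref{thm:chain}). A single scale recovers the bound of \cite{iwazaki}. The algorithm needs no exploration distribution.
\item For kernels with a radially decreasing spectral density (Assumption~\ref{as:spec}), we reduce the factor $\sqrt{\log T}$ to $\log\log T$. We remove it entirely when $\gamma_T$ grows regularly (Theorem~\ref{thm:cont}).
\item In Sec.~\ref{sec:lb}, we prove $\Omega(\sqrt{T\gamma_T})$ lower bounds. The main tool is an adversary that forces regret $\sqrt{TKL}$ by hiding information at $K$ locations and $L$ successive scales (Theorem~\ref{thm:poly}). This settles the minimax regret for the SE, rational quadratic (RQ) and Mat\'ern kernels, and for all spectral densities of the form $\exp(-c\|\omega\|^a)$.
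\end{itemize}
Tab.~\ref{tab} compares these results with the earlier ones.

\begin{table}[t]
\centering\small
\caption{Adversarial regret bounds. Here $d_T\le4\gamma_T$ is the effective dimension, taken to be at least $1$ in the first row. All other rows have $\X=[0,1]^d$. The entries marked $\dagger$ follow from the effective-dimension bound of \cite{zhang}, which is stated for oblivious adversaries. Each of the last three rates is $\Theta(\sqrt{T\gamma_T})$.}
\label{tab}
\begin{tabular}{llll}
\toprule
Setting & Upper bound \cite{iwazaki,zhang} & Lower bound \cite{iwazaki} & This paper\\
\midrule
Any kernel, finite $\X$ & $\sqrt{Td_T\log|\X|}$ & -- & $O(\sqrt{Td_T\log(e|\X|/d_T)})$\\
Assumption \ref{as:spec} & $\sqrt{T\gamma_T\log T}$ & -- & $O(\sqrt{T\gamma_T}\log\log T)$\\
Assumptions \ref{as:spec}, \ref{as:growth} & $\sqrt{T\gamma_T\log T}$ & -- & $O(\sqrt{T\gamma_T})$\\
\midrule
SE & $\sqrt{T\gamma_T}\,{}^\dagger$ & $\sqrt{T(\log T)^{d/2-1}}$ & $\Theta\Big(\sqrt{\frac{T(\log T)^{d+1}}{(\log\log T)^{d}}}\Big)$\\
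RQ & $\sqrt{T\gamma_T}\,{}^\dagger$ & -- & $\Theta(\sqrt{T(\log T)^{d+1}})$\\
$\nu$-Mat\'ern & $\tilde O(T^{\frac{\nu+d}{2\nu+d}})$ & $\tilde\Omega(T^{\frac{\nu+d}{2\nu+d}})$ & $\Theta(T^{\frac{\nu+d}{2\nu+d}})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}
Information-gain analysis of stochastic KB goes back to Srinivas et al.~\cite{srinivas}, and lower bounds based on hidden bumps go back to Scarlett et al.~\cite{scarlett}. Iwazaki~\cite{sphere} sharpened the SE lower bound on the sphere by using polynomial bumps. Our hard instances are also built from polynomials.

Adversarial KB was first studied in \cite{chatterji,takemori}. The works closest to ours are those of Iwazaki~\cite{iwazaki} and Zhang et al.~\cite{zhang}, who independently analyzed exponential weights with a regularized estimator and a bias correction. We use their estimator. When $\gamma_T$ has a polylogarithmic growth rate, the bound of \cite{zhang} already has order $\sqrt{T\gamma_T}$, so for such kernels our main contribution is the lower bound.

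Several ingredients of our algorithm have precedents. Trees of exponential-weight learners appear in algorithmic chaining~\cite{chaining} and nested bandits~\cite{nested}, where the gain comes from the small range of the rewards within a cell. Here it comes from the small effective dimension within cells. The root of our tree runs the INF algorithm~\cite{inf}. Cancelling error terms by bonuses is a known device for linear bandits~\cite{zimmert} and for combining bandit algorithms~\cite{foster}, and our recursion resembles the dilated bonuses of \cite{luo}. For linear bandits in dimension $D$, Ito~\cite{ito} replaced $\log|\X|$ by $\log(|\X|/D)$, and Corollary~\ref{cor:finite} is a kernel analogue of that result. In the lower bound, the trade-off between information and a quadratic loss is that of Shamir~\cite{shamir}. Gaining a logarithm by concatenating games is an idea used in \cite{seldin}, and injecting noise through a fixed function in the RKHS follows \cite{iwazaki}.

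\paragraph{Recent work on the stochastic setting.} Janz et al.~\cite{janz} found the exact order of $\gamma_T$ for several spectral classes. We quote their rates, and Lemma~\ref{lem:dim} adapts their low-rank argument and integral identity. Ma and Scarlett~\cite{ma} proved a stochastic lower bound $\Omega(\sqrt{T\gamma_T/\log T})$ for general kernels. They removed the logarithm when $\gamma_T$ is polynomial, and obtained matching upper bounds for some kernels of low smoothness. For the SE and RQ kernels, their lower bound is smaller than ours by a factor $\sqrt{\log T}$. Thus a reduction to the known stochastic bounds would not give our rates.

\section{Preliminaries}
\paragraph{Problem setting.} We use the protocol of \cite{iwazaki}. At round $t\in[T]$, the environment chooses $f_t:\X\to\R$, and the learner chooses $x_t\in\X$ and observes $f_t(x_t)$. Both choices may depend on the history $\mathcal H_{t-1}=(x_i,f_i(x_i))_{i<t}$, and they are conditionally independent given it. The regret is
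\[
\bar R_T=\sup_{x\in\X}\E\Big[\sum_{t=1}^T\big(f_t(x)-f_t(x_t)\big)\Big].
\]
\begin{assumption}\label{as:rkhs}
Each $f_t$ lies in the reproducing kernel Hilbert space (RKHS) $\Hk$ of a known kernel $k$ with $k(x,x)\le1$, and $\|f_t\|_k\le B$ for a known $B>0$.
\end{assumption}
The minimax regret $R_T^*$ is the infimum over learners of the supremum of $\bar R_T$ over such environments. Constants hidden in $O$, $\Omega$, $\lesssim$ and $\asymp$ may depend on $k$ and $d$, but not on $T$ or $B$.

\paragraph{Maximum information gain and effective dimension.} The MIG at unit noise variance is
\[
\gamma_T=\sup_{x_1,\dots,x_T\in\X}\tfrac12\log\det\big(I+[k(x_i,x_j)]_{i,j}\big),
\]
and $\gamma_\tau$ means $\gamma_{\lceil\tau\rceil}$ for real $\tau$. It is non-decreasing and subadditive. Let $\psi$ be a feature map of $k$. For a finitely supported distribution $P$ and a partition $\A$ of the domain, define
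\[
\Sigma(P)=\E_{P}[\psi(x)\psi(x)^\top],\qquad W_\A(P)=\sum_{v\in\A}P(v)\operatorname{Cov}_P(\psi(x)\mid x\in v).
\]
The \emph{effective dimension} and the \emph{within-cell effective dimension} are
\[
d_\tau=\sup_P\tr\big[\Sigma(P)(\Sigma(P)+I/\tau)^{-1}\big],\qquad
D_\tau(\A)=\sup_P\tr\big[W_\A(P)(\Sigma(P)+I/\tau)^{-1}\big].
\]
Neither depends on the choice of $\psi$. Since $W_\A(P)\preceq\Sigma(P)$, we have $D_\tau(\A)\le d_\tau$. By \cite[Lemma~3.3]{iwazaki}, for $\lambda\ge1$ the number $d_{T/\lambda}$ is at most four times the MIG at noise variance $\lambda$. In particular, $d_T\le4\gamma_T$.

\paragraph{Stationary kernels.} Our results for continuous domains concern the following class.
\begin{assumption}[Radially decreasing spectrum]\label{as:spec}
We have $\X=[0,1]^d$ and $k(x,x')=\int e^{\mathrm i\omega^\top(x-x')}S(\omega)\,d\omega$ with $0<\int S\le1$. There are a non-increasing function $s$ on $(0,\infty)$ and $\kappa\in(0,1]$ such that $S(\omega)\asymp s(\|\omega\|)$ and
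\[
s(r')\lesssim(r/r')^{d+\kappa}s(r)\qquad\text{for all } r'\ge r\ge1.
\]
\end{assumption}
This covers the Mat\'ern kernels with any $\nu>0$, for which $s(r)=(1+r)^{-2\nu-d}$. It covers $s(r)=e^{-cr^a}$ for every $a>0$, where $a=2$ gives the SE kernel. It also covers the RQ kernels, which are mixtures of SE kernels with $s(r)\asymp r^be^{-cr}$ for $r\ge1$.

\begin{assumption}[Regular growth of the MIG]\label{as:growth}
There are numbers $L_T\ge1$ such that, for all large $T$,
\[
\gamma_\tau\lesssim(\tau/T)^{1/L_T}\gamma_T\qquad\text{for all }1\le\tau\le Te^{L_T}.
\]
\end{assumption}
Roughly, $L_T$ is the change in $\log T$ that changes $\gamma_T$ by a constant factor. The assumption holds in each of the following cases.
\begin{itemize}
\item \emph{Polynomial rate:} $\gamma_T\asymp T^a(\log T)^b$ with $a>0$. Take $L_T=2/a$.
\item \emph{Polylogarithmic rate:} $\gamma_{T^2}=O(\gamma_T)$, as for $\gamma_T\asymp(\log T)^a(\log\log T)^b$. Take $L_T=\log T$.
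\item \emph{Intermediate rate:} $\gamma_T\asymp\exp((\log T)^a)$ with $0<a<1$. By concavity of $l\mapsto l^a$, we can take $L_T=(\log T)^{1-a}/a$.
\end{itemize}

\section{Chained exponential-weight algorithm for adversarial kernelized bandits}\label{sec:alg}
We begin with a finite domain and a feature map $\psi:\X\to\R^{|\X|}$. Let $\A_0,\dots,\A_J$ be partitions of $\X$ such that $\A_J$ consists of singletons and each cell of $\A_{m-1}$ is a union of at most $b_m$ cells of $\A_m$, called its children. Cells at different levels count as different nodes.

Alg.~\ref{alg} maintains a distribution $p_t$ on $\A_0$ and a distribution $q_t(\cdot\mid v)$ on the children of each non-leaf node $v$. Multiplying these probabilities along paths gives the sampling distribution $P_t$. Level $m$ has learning rate $\eta_m$. We omit the index $t$ from quantities attached to nodes.

\paragraph{Estimator.} Put $y_t=f_t(x_t)/B$, $G_t=\Sigma(P_t)+\frac\lambda TI$ and $\bar\psi_v=\E_{P_t}[\psi(x)\mid x\in v]$. For a node $c\in\A_m$ with $m\ge1$ and parent $v$, define
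\begin{gather}
a_c=\bar\psi_c-\bar\psi_v,\qquad \sigma_c^2=a_c^\top G_t^{-1}a_c,\qquad \varepsilon_c=\min\{1,\eta_m\sigma_c^2\},\label{eq:width}\\
\hat r_c=y_t\,a_c^\top G_t^{-1}\psi(x_t),\qquad \tilde r_c=\min\{\hat r_c,1/(2\eta_m)\}\,\1\{\eta_m\sigma_c^2\le1\}.\label{eq:est}
\end{gather}
Thus $\tilde r_c$ estimates the advantage of $c$ over its parent. The estimate is clipped, and it is discarded when its variance is large. This replaces forced exploration.

\paragraph{Bonus.} Each node reports to its parent a bonus that pays for the cost of learning inside its subtree. Leaves have $\Gamma_v=0$. For $v\in\A_{m-1}$, we set
\begin{equation}\label{eq:bonus}
\Gamma_v=\min\Big\{2,\ \sum_cq_t(c\mid v)\big(8\varepsilon_c+(1+8\eta_m)\Gamma_c\big)\Big\}.
\end{equation}
A non-leaf node is \emph{active} if its bonus and the bonuses of all its ancestors are less than $2$. A bonus of $2$ covers the largest possible normalized regret of one round, so the subtree below it can skip that round.

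\begin{algorithm}[t]
\caption{Chained kernelized Exp3}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Partitions $\A_0,\dots,\A_J$, learning rates $\eta_0,\dots,\eta_J$, $\lambda\ge1$, horizon $T$, norm bound $B$.
\STATE Let $p_1$ and every $q_1(\cdot\mid v)$ be uniform.
\FOR{$t=1,\dots,T$}
\STATE Compute $P_t$, the quantities in \eqref{eq:width}, and the bonuses \eqref{eq:bonus}.
\STATE Draw $x_t\sim P_t$, observe $y_t$, and compute the estimates \eqref{eq:est}.
\STATE For each $m\in[J]$ and each active $v\in\A_{m-1}$, set $q_{t+1}(c\mid v)\propto q_t(c\mid v)e^{\eta_mu_c}$, where $u_c=\tilde r_c+2\varepsilon_c+\Gamma_c$. Leave the other nodes unchanged.
\STATE For $v\in\A_0$, set $Z_t(v)=\1\{x_t\in v\}(3-y_t-\Gamma_v)/(4p_t(v))$.
\STATE Set $p_{t+1}(v)^{-1/2}=p_t(v)^{-1/2}+\eta_0Z_t(v)-\zeta_t$, with $\zeta_t$ chosen so that $p_{t+1}$ is a distribution.
\ENDFOR
\end{algorithmic}
\end{algorithm}

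\paragraph{Regret upper bound.} Our first theorem holds for every kernel and every hierarchy of partitions.

\begin{theorem}[General regret upper bound]\label{thm:chain}
Suppose that Assumption~\ref{as:rkhs} holds and $\X$ is finite. Fix $\lambda\ge1$ and numbers $D_m\ge\max\{1,D_{T/\lambda}(\A_m)\}$. Put $H_m=\lambda+\log b_m$, $\eta_0=\sqrt{2/T}$, and $\eta_m=\frac18\sqrt{H_m/(TD_{m-1})}$ for $m\in[J]$. Then Alg.~\ref{alg} satisfies
\[
\bar R_T\le12B\sqrt T\Big(\sqrt{|\A_0|}+\sum_{m=1}^J\sqrt{D_{m-1}H_m}\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:chain}. The choice $J=1$ and $\A_0=\{\X\}$ recovers the tuned bounds of \cite{iwazaki,zhang}. Splitting $\X$ arbitrarily into $\lceil D\rceil$ cells of nearly equal size already improves them.

\begin{corollary}\label{cor:finite}
Let $D=\max\{1,d_T\}$. With this split, $J=1$ and $\lambda=1$, Alg.~\ref{alg} satisfies $\bar R_T\le CB\sqrt{TD\log(e|\X|/D)}$ for an absolute constant $C$.
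\end{corollary}

\paragraph{Proof overview of Theorem~\ref{thm:chain}.} The regret against a point $x$ splits along the path from its top cell to $x$. The bias and variance at a node of this path can be large, because the learner may rarely visit that node. The bonuses cancel these terms, and the learner pays only the average bonus under $P_t$. At level $m$, the average of $\sigma_c^2$ is at most $D_{m-1}$ by the law of total covariance.

\paragraph{Extension to a continuous domain.} On $[0,1]^d$, we use dyadic cubes as cells and run Alg.~\ref{alg} on the centres of the finest cubes. The key fact is that shrinking the cells reduces $D_T(\A)$ in the same way as shortening the horizon reduces $d_T$ (Lemma~\ref{lem:dim}).

\begin{theorem}[Regret upper bound for stationary kernels]\label{thm:cont}
Suppose that Assumptions~\ref{as:rkhs} and~\ref{as:spec} hold. With suitable dyadic partitions, Alg.~\ref{alg} attains
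\begin{enumerate}
\item[(i)] $\bar R_T=O(B\sqrt{T\gamma_T}\log\log T)$;
\item[(ii)] $\bar R_T=O(B\sqrt{T\gamma_T})$, if Assumption~\ref{as:growth} also holds.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:cont} gives the partitions and the proof. The Lipschitz condition used in \cite{iwazaki} is not needed.

\paragraph{Computational cost.} A round requires one matrix inversion and one quadratic form per node, so it takes $O(J|\X|^3)$ operations apart from the scalar search for $\zeta_t$. In Theorem~\ref{thm:cont}, this is polynomial in $T$ for a fixed kernel and dimension.

\section{Lower bounds}\label{sec:lb}
\begin{theorem}[Lower bounds for stationary kernels]\label{thm:lb}
Suppose that Assumption~\ref{as:spec} holds. Then
\begin{enumerate}
\item[(i)] $R_T^*=\Omega(B\sqrt{T\gamma_{T^{1/3}}})$;
\item[(ii)] $R_T^*=\Omega(B\sqrt{T\gamma_T})$, if Assumption~\ref{as:growth} holds with $L_T=O(1)$ or with $\log\gamma_T=o(L_T)$.
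\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lb}. Together with Theorem~\ref{thm:cont}, it gives
\[
R_T^*=\Theta(B\sqrt{T\gamma_T})
\]
for all polynomial rates, all polylogarithmic rates, and the intermediate rates with $a<1/2$. The orders of $\gamma_T$ in the next corollary are taken from \cite[Table~1]{janz} and, for the RQ kernel, from \cite[Table~1]{ma}.

\begin{corollary}[Minimax regret]
On $[0,1]^d$, we have $R_T^*=\Theta(B\sqrt{T\gamma_T})$ for each of the following kernels:
\[
\gamma_T\asymp\begin{cases}
(\log T)^{d+1}(\log\log T)^{-d}&\text{for the SE kernel, and for $s(r)=e^{-cr^a}$ with $a>1$},\\
(\log T)^{d+1}&\text{for the RQ kernels},\\
(\log T)^{1+d/a}&\text{for $s(r)=e^{-cr^a}$ with $0<a\le1$},\\
T^{d/(2\nu+d)}&\text{for the $\nu$-Mat\'ern kernels with $\nu>0$}.
\end{cases}
\]
\end{corollary}

The main step is the following result. It applies to any RKHS that contains weighted polynomials with moderate norm. Let $\mathcal P_n$ be the set of polynomials of degree at most $4n$ in each of $d$ variables, and let $\|\cdot\|_\infty$ be the supremum norm on $[-1,1]^d$.

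\begin{theorem}[Multi-scale lower bound]\label{thm:poly}
Let $k$ be a kernel with $k(x,x)\le1$, and let $z:\X\to[-1,1]^d$ be a homeomorphism. Let $w\in\Hk$ satisfy $\|w\|_k\le1$ and $w\ge w_0>0$ on $\X$. Suppose that, for some $M\ge1$,
\begin{equation}\label{eq:embed}
\|w\cdot(g\circ z)\|_k\le M\|g\|_\infty\qquad\text{for all }g\in\mathcal P_n.
\end{equation}
Put $K=n^d$. Then, for every integer $L\ge1$ with $T\ge e^{22L}KM^2$,
\[
R_T^*\ge\frac{Bw_0^2}{208}\sqrt{TKL}.
\]
\end{theorem}

\paragraph{Proof sketch.} We split time into $L$ phases. In phase $j$, the mean reward is proportional to $\epsilon(2Q_jV_t-Q_j^2)$. The polynomial $Q_j$ may be regarded as known, and $V_t$ encodes $K$ hidden signs attached to $K$ locations. The adversary subtracts from each sign its current posterior mean. The learner's expected reward is then $-\epsilon Q_j^2$ wherever it plays, and the information it gains about all the signs together is $O(\epsilon^2Q_j^2)$. In contrast, a point at which $Q_j$ equals the local sign earns about $\epsilon$ while that sign remains uncertain. This forces regret $\sqrt{KT/L}$ in each phase.

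The next polynomial $Q_{j+1}$ magnifies a thin neighbourhood of these good points. As a result, each of the $K$ locations contains one point that is good in \emph{every} phase, so the regrets of the phases add up. The degree stays fixed, and the norm grows by a constant factor per phase. For the SE kernel, this permits $K\asymp(\log T/\log\log T)^d$ and $L\asymp\log T$ at the same time. Appendix~\ref{app:poly} gives the full proof.

\section{Discussions}
\paragraph{Remaining kernels.} For intermediate rates with $1/2\le a<1$, we prove the upper bound $O(\sqrt{T\gamma_T})$ but not a matching lower bound. The obstacle is the factor $K$ in the condition of Theorem~\ref{thm:poly}. We also do not know whether the factor $\log\log T$ is needed without Assumption~\ref{as:growth}.

\paragraph{Oblivious adversaries.} Our lower bounds use the adaptivity allowed in the protocol of \cite{iwazaki}. They do not determine the minimax regret for the SE kernel in the oblivious or stochastic setting.

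\paragraph{Computation.} We have not analyzed a Nystr\"om version of Alg.~\ref{alg}. It would be useful to obtain Theorem~\ref{thm:chain} at the per-round cost of the efficient algorithm in \cite{iwazaki}.

\section{Conclusion}
We proved a chaining upper bound for adversarial KB with any kernel, and a multi-scale lower bound for any RKHS that contains weighted polynomials. Together they show that $\sqrt{T\gamma_T}$ is the exact order of the minimax regret for the SE, RQ and Mat\'ern kernels, and for many other stationary kernels.

\appendix

\section{Proof of Theorem~\ref{thm:chain}}\label{app:chain}
By scaling, assume $B=1$, and write $f_t=\theta_t^\top\psi$ with $\|\theta_t\|\le1$. If $\sum_{m\ge1}\eta_m>1/8$, then $D_{m-1}\ge1$ gives $\sum_m\sqrt{TD_{m-1}H_m}\ge8T\sum_{m\ge1}\eta_m>T$, and the claim follows from $\bar R_T\le2T$. We therefore assume $\sum_{m\ge1}\eta_m\le1/8$.

Let $\E_t$ denote expectation given $\mathcal H_{t-1}$ and $\theta_t$. Under this conditioning, $x_t\sim P_t$, and the quantities in \eqref{eq:width} and \eqref{eq:bonus} are fixed. Put $r_c=\theta_t^\top a_c\in[-2,2]$ and $\iota_m=\lambda/(4\eta_mT)$.

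\paragraph{Bias and variance.} We claim that, for $c\in\A_m$ with $m\ge1$,
\begin{equation}\label{eq:bv}
|\E_t\tilde r_c-r_c|\le2\varepsilon_c+\iota_m,\qquad \eta_m\E_t\tilde r_c^2\le\varepsilon_c.
\end{equation}
If $\eta_m\sigma_c^2>1$, then $\tilde r_c=0$ and $\varepsilon_c=1$, so both bounds hold. Otherwise $\varepsilon_c=\eta_m\sigma_c^2$. Since $|y_t|\le1$,
\[
\E_t\tilde r_c^2\le\E_t\hat r_c^2\le a_c^\top G_t^{-1}\Sigma(P_t)G_t^{-1}a_c\le\sigma_c^2.
\]
Since $G_t\succeq\frac\lambda TI$,
\[
|\E_t\hat r_c-r_c|=\tfrac\lambda T|a_c^\top G_t^{-1}\theta_t|\le\sigma_c\sqrt{\lambda/T}\le\varepsilon_c+\iota_m.
\]
Finally, the inequality $(a-b)_+\le a^2/(4b)$ for $b>0$ gives $0\le\hat r_c-\tilde r_c\le\eta_m\hat r_c^2/2$. Clipping therefore adds at most $\varepsilon_c/2$ to the bias, which proves \eqref{eq:bv}.

\paragraph{One active node.} Let $v\in\A_{m-1}$ be active. Write $q_c=q_t(c\mid v)$ and $\beta_c=2\varepsilon_c+\Gamma_c\in[0,4]$. Then $\eta_mu_c\le\frac12+4\eta_m\le1$ and $u_c^2\le2\tilde r_c^2+8\beta_c$. We use $e^a\le1+a+a^2$ for $a\le1$, then \eqref{eq:bv} and $\sum_cq_cr_c=0$, to obtain
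\begin{align*}
\E_t\Big[\frac1{\eta_m}\log\sum_cq_ce^{\eta_mu_c}\Big]
&\le\sum_cq_c\,\E_t\big[\tilde r_c+2\eta_m\tilde r_c^2+(1+8\eta_m)\beta_c\big]\\
&\le\iota_m+\sum_cq_c\big(8\varepsilon_c+(1+8\eta_m)\Gamma_c\big)=\iota_m+\Gamma_v.
\end{align*}
The last equality holds because $\Gamma_v<2$. By \eqref{eq:bv}, we also have $\E_tu_c\ge r_c+\Gamma_c-\iota_m$. Hence every child $c$ of $v$ satisfies
\begin{equation}\label{eq:node}
r_c+\frac1{\eta_m}\E_t\log\frac{q_t(c\mid v)}{q_{t+1}(c\mid v)}\le\Gamma_v-\Gamma_c+2\iota_m.
\end{equation}

\paragraph{One path.} Fix $x\in\X$, let $v_m\in\A_m$ be the cell containing $x$, and put
\[
\Phi_t=\sum_{m=1}^J\frac1{\eta_m}\log\frac1{q_t(v_m\mid v_{m-1})}\ge0.
\]
At round $t$, the active nodes of this path are $v_0,\dots,v_{j-1}$ for some $j\ge0$, where $j=J$ or $\Gamma_{v_j}=2$. In both cases, $f_t(x)-\theta_t^\top\bar\psi_{v_j}\le\Gamma_{v_j}$. The terms of $\Phi_t$ with $m>j$ do not change in this round. Adding \eqref{eq:node} for $m=1,\dots,j$ gives
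\[
f_t(x)+\E_t[\Phi_{t+1}-\Phi_t]\le\theta_t^\top\bar\psi_{v_0}+\Gamma_{v_0}+2\sum_{m=1}^J\iota_m.
\]
Since $\Phi_1\le\sum_m\eta_m^{-1}\log b_m$, summing over $t$ yields
\begin{equation}\label{eq:path}
\E\sum_tf_t(x)\le\E\sum_t\big(\theta_t^\top\bar\psi_{v_0}+\Gamma_{v_0}\big)+\sum_{m=1}^J\frac{H_m}{\eta_m}.
\end{equation}

\paragraph{The top level.} Line 7 is mirror descent with the potential $-2\sum_v\sqrt{p(v)}$. For non-negative loss vectors $Z_t$, its standard guarantee \cite[Chap.~28]{book} is the pathwise inequality
\[
\sum_t\Big(\sum_vp_t(v)Z_t(v)-Z_t(v_0)\Big)\le\frac{2\sqrt{|\A_0|}}{\eta_0}+\eta_0\sum_t\sum_vp_t(v)^{3/2}Z_t(v)^2.
\]
Here $3-y_t-\Gamma_v\in[0,4]$, so $Z_t\ge0$ and $\E_tZ_t(v)^2\le1/p_t(v)$. As $\sum_v\sqrt{p_t(v)}\le\sqrt{|\A_0|}$, the right side has expectation at most $2\sqrt{2T|\A_0|}$. Moreover, $4\E_tZ_t(v)=3-\theta_t^\top\bar\psi_v-\Gamma_v$. Therefore
\begin{equation}\label{eq:top}
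\E\sum_t\big(\theta_t^\top\bar\psi_{v_0}+\Gamma_{v_0}-f_t(x_t)\big)\le8\sqrt{2T|\A_0|}+\E\sum_t\sum_{v\in\A_0}p_t(v)\Gamma_v.
\end{equation}

\paragraph{Combining the bounds.} By the law of total covariance, $\sum_{c\in\A_m}P_t(c)a_ca_c^\top\preceq W_{\A_{m-1}}(P_t)$. Hence $\sum_{c\in\A_m}P_t(c)\sigma_c^2\le D_{m-1}$. Unrolling \eqref{eq:bonus} and using $\prod_{m\ge1}(1+8\eta_m)\le e$, we get
\[
\sum_{v\in\A_0}p_t(v)\Gamma_v\le8e\sum_{m=1}^J\eta_mD_{m-1}.
\]
Together with \eqref{eq:path} and \eqref{eq:top}, this gives $\bar R_T\le8\sqrt{2T|\A_0|}+(8+e)\sum_m\sqrt{TD_{m-1}H_m}$. \qed

\section{Proof of Theorem~\ref{thm:cont}}\label{app:cont}
We use the non-decreasing function $N(\tau)$ defined in Appendix~\ref{app:spec}. It is the polynomial degree that the kernel can resolve with $\tau$ observations.

\paragraph{Partitions.} Take a sequence $0=l_0<l_1<\cdots$ with gaps at least $1$, and let $J$ be the first index with $l_J\ge\log T$. For $0\le m\le J$, partition $[0,1]^d$ into the largest dyadic cubes of diameter at most $e^{-l_m/\kappa}/N(T)$. Let $\tilde\X$ be the set of centres of the level-$J$ cubes, and let $\A_m$ be the induced partitions of $\tilde\X$. Set $\lambda=1$. Then
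\[
|\A_0|\lesssim N(T)^d,\qquad H_m\lesssim l_m-l_{m-1},\qquad D_T(\A_m)\lesssim N(Te^{-l_m})^d,
\]
where the last bound is Lemma~\ref{lem:dim}(b). By Lemma~\ref{lem:dim}(c), replacing a comparator by the centre of its finest cube changes each reward by $O(B/\sqrt T)$. Theorem~\ref{thm:chain} therefore gives
\begin{equation}\label{eq:sum}
\bar R_T\lesssim B\sqrt T\sum_{m=0}^{J-1}\sqrt{(l_{m+1}-l_m)\,N(Te^{-l_m})^d}.
\end{equation}

\paragraph{Part (i).} Take $l_m=2^{m-1}$ for $m\ge1$, so that $J=O(\log\log T)$. For $1\le m<J$, we have $l_{m+1}-l_m=l_m$, and Lemma~\ref{lem:mig} gives $l_mN(Te^{-l_m})^d\lesssim\gamma_T$. For $m=0$, it gives $N(T)^d\lesssim\gamma_{eT}\le3\gamma_T$. Each of the $J$ summands in \eqref{eq:sum} is thus $O(\sqrt{\gamma_T})$.

\paragraph{Part (ii).} Lemma~\ref{lem:mig} and Assumption~\ref{as:growth} imply
\begin{equation}\label{eq:decay}
L_T\,N(Te^{-l})^d\lesssim\gamma_{Te^{L_T-l}}\lesssim e^{-l/L_T}\gamma_T\qquad\text{for }0\le l\le\log T.
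\end{equation}
Take $l_m=mL_T$. The sum in \eqref{eq:sum} is then $\lesssim\sum_{m\ge0}e^{-m/2}\sqrt{\gamma_T}\lesssim\sqrt{\gamma_T}$. \qed

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}
We represent the learner as a deterministic rule applied to the history and an independent random seed. Our environments have the form
\begin{equation}\label{eq:env}
f_t(x)=\tfrac B2\,w(x)\big(g_t(z(x))+\xi_t\big),\qquad g_t\in\mathcal P_n,
\end{equation}
where the $\xi_t$ are independent with density $p(\xi)=\cos^2(\pi\xi/2)\1\{|\xi|\le1\}$. Such an environment satisfies Assumption~\ref{as:rkhs} if $\|w\cdot(g_t\circ z)\|_k\le1$. The noise contributes zero to the expected regret. Write $z_t=z(x_t)$. Since $w_0\le w\le1$, observing $f_t(x_t)$ is equivalent to observing $Y_t=g_t(z_t)+\xi_t$.

We use the $K$ polynomials $\phi_i$ and nodes $z^{(i)}$ of Appendix~\ref{app:basic}. The $\phi_i$ are non-negative on $[-1,1]^d$, sum to one, and have degree less than $2n$ in each variable.

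\paragraph{The environment.} Split $[T]$ into $L$ consecutive phases of lengths $T_j\le2T/L$, which is possible because $L\le T$. Set
\[
\rho=\frac1{200},\qquad\epsilon=\frac{w_0}{26}\sqrt{\frac{KL}T}.
\]
Draw independent uniform signs $\alpha_{j,i}$ for $j\in[L]$ and $i\in[n]^d$. Let $\mathrm{Ch}_n$ be the Chebyshev polynomial of degree $n$, applied to the first coordinate. Define
\[
U_j=\sum_i\alpha_{j,i}\phi_i,\qquad Q_j=\rho^{-j}\Big(\mathrm{Ch}_n-\sum_{j'<j}\rho^{j'}U_{j'}\Big)\quad(1\le j\le L+1).
\]
Thus $Q_j=U_j+\rho Q_{j+1}$, and $Q_j$ depends only on the signs of earlier phases. At a round $t$ of phase $j$, the environment plays \eqref{eq:env} with
\[
g_t=\epsilon\,(2Q_jV_t-Q_j^2),\qquad V_t=\sum_i(\alpha_{j,i}-\hat\alpha_{t,i})\phi_i.
\]

The vector $\hat\alpha_t\in[-1,1]^K$ is defined recursively. For an earlier round $t'$ of the same phase and $a\in\{\pm1\}^K$, let $g_{t'}^a$ be $g_{t'}$ with $\alpha_j$ replaced by $a$ and $\hat\alpha_{t'}$ kept fixed. Then $\hat\alpha_t$ is the mean of $a$ under weights proportional to $\prod_{t'}p(Y_{t'}-g_{t'}^a(z_{t'}))$. We set it to $0$ if all weights vanish, which has probability zero.

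By induction, $\hat\alpha_t$ is a function of $\mathcal H_{t-1}$ and the signs of earlier phases. Hence every fixed array $\alpha$ defines an adaptive environment. Let $\mathcal F_t$ be generated by the seed, $\mathcal H_{t-1}$ and the signs of earlier phases. Bayes' rule gives $\hat\alpha_t=\E[\alpha_j\mid\mathcal F_t]$.

\paragraph{The norm constraint.} We have $g_t\in\mathcal P_n$, $\|Q_j\|_\infty\le2\rho^{-j}$ and $\|V_t\|_\infty\le2$. Thus $\|g_t\|_\infty\le5\epsilon\rho^{-2L}$. Since $L\cdot200^{4L}\le e^{22L}$,
\[
M^2\|g_t\|_\infty^2\le KM^2L\cdot200^{4L}/T\le1.
\]
By \eqref{eq:embed}, Assumption~\ref{as:rkhs} holds for every realization.

\paragraph{The learner's reward.} Put $A_j=\sum_{t\in\text{phase }j}\E\,Q_j(z_t)^2$. Both $x_t$ and $Q_j$ are $\mathcal F_t$-measurable, and $\E[V_t(z_t)\mid\mathcal F_t]=0$. Therefore
\begin{equation}\label{eq:learner}
\sum_{t\in\text{phase }j}\E[w(x_t)g_t(z_t)]\le-\epsilon w_0A_j.
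\end{equation}

\paragraph{The learner's information.} Fix $j$ and $i$. We apply Lemma~\ref{lem:bit} to the sign $\alpha_{j,i}$ and the rounds of phase $j$. The initial $\sigma$-field is generated by the seed, all other signs, and the history before phase $j$. It is independent of $\alpha_{j,i}$. The coefficient of $\alpha_{j,i}$ in $Y_{t'}$ is $2\epsilon Q_j(z_{t'})\phi_i(z_{t'})$. This coefficient and the rest of $g_{t'}(z_{t'})$ are determined by the initial $\sigma$-field and the observations before round $t'$.

The $\sigma$-field of the lemma just before round $t$ contains $\mathcal F_t$. Jensen's inequality thus gives
\[
\E\hat\alpha_{t,i}^2\le80\epsilon^2\sum_{t'\in\text{phase }j}\E\big[Q_j(z_{t'})^2\phi_i(z_{t'})^2\big].
\]
Since $\sum_i\phi_i^2\le1$, every round $t$ of phase $j$ satisfies
\begin{equation}\label{eq:info}
\sum_i\E\hat\alpha_{t,i}^2\le80\epsilon^2A_j.
\end{equation}

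\paragraph{The comparators.} Fix $i$, and let $\cos\vartheta_{i_1}$ be the first coordinate of $z^{(i)}$. Replace this coordinate by $\cos\vartheta$, where $|\vartheta-\vartheta_{i_1}|\le2\rho/n$. At the two endpoints, $\mathrm{Ch}_n$ takes the values $\sin(2\rho)$ and $-\sin(2\rho)$ in some order. Also, $|\sum_{j\le L}\rho^jU_j|\le\rho/(1-\rho)<\sin(2\rho)$. Hence $Q_{L+1}$ has a zero $z_i^*$ on this segment. Let $x_i^*=z^{-1}(z_i^*)$. This point depends only on $\alpha$ and $i$.

By \eqref{eq:bern}, $\phi_i(z_i^*)\ge1-4\rho$. As the $\phi_{i'}$ form a partition of unity, for $t$ in phase $j$ we get
\[
|U_j(z_i^*)-\alpha_{j,i}|\le8\rho,\qquad|V_t(z_i^*)-(\alpha_{j,i}-\hat\alpha_{t,i})|\le16\rho.
\]
Since $Q_{L+1}(z_i^*)=0$, we have $Q_j(z_i^*)=\sum_{j'=j}^L\rho^{j'-j}U_{j'}(z_i^*)$. Thus $|Q_j(z_i^*)-\alpha_{j,i}|\le10\rho$. It follows that
\[
g_t(z_i^*)/\epsilon\ge2\alpha_{j,i}(\alpha_{j,i}-\hat\alpha_{t,i})-32\rho-40\rho-(1+21\rho)\ge\tfrac12-2|\hat\alpha_{t,i}|.
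\]
Using $w_0\le w\le1$ and $2|a|\le w_0/4+4a^2/w_0$, we obtain
\begin{equation}\label{eq:comp}
w(x_i^*)g_t(z_i^*)\ge\epsilon\Big(\frac{w_0}4-\frac4{w_0}\hat\alpha_{t,i}^2\Big).
\end{equation}

\paragraph{Combining the bounds.} By \eqref{eq:learner}, \eqref{eq:info} and \eqref{eq:comp},
\[
\frac1K\sum_i\E\sum_{t=1}^T\big(f_t(x_i^*)-f_t(x_t)\big)
\ge\frac{B\epsilon}2\sum_{j=1}^L\Big[\frac{w_0T_j}4+A_j\Big(w_0-\frac{320\epsilon^2T_j}{w_0K}\Big)\Big].
\]
The coefficient of $A_j$ is at least $w_0(1-640/676)>0$. The right side is therefore at least $B\epsilon w_0T/8=\frac{Bw_0^2}{208}\sqrt{TKL}$. Some fixed pair $(\alpha,i)$ attains at least this average. For that environment, $x_i^*$ is a deterministic point, so the bound applies to $\bar R_T$. \qed

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
Throughout, $T$ is sufficiently large.

\paragraph{Part (i).} Apply Lemma~\ref{lem:embed} with $\tau=T^{1/3}$. Then $KM^2\lesssim T^{2/3}$, so Theorem~\ref{thm:poly} applies with $L\asymp\log T$. By Lemma~\ref{lem:dim}(a), $\gamma_\tau\lesssim N(\tau)^d\log T\asymp KL$. (For non-integer $\tau$, use $\gamma_\tau\le2\gamma_{\lfloor\tau\rfloor}$.)

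\paragraph{Part (ii): choice of the degree.} Since $\gamma_T\to\infty$, Lemma~\ref{lem:dim}(a) gives
\[
\gamma_T\le C\int_0^{\log T}N(Te^{-l})^d\,dl.
\]
By \eqref{eq:decay}, the ranges $l<2\delta L_T$ and $l>L_T/\delta$ contribute $O((\delta+e^{-1/\delta})\gamma_T)$ to the right side. Fix a constant $\delta>0$ that makes this contribution at most $\gamma_T/2$. The remaining range is then non-empty, so $2\delta L_T\le\log T$. Its length is at most $L_T/\delta$.

Put $\tau=Te^{-\delta L_T}\ge\sqrt T$. Monotonicity of $N$ gives $N(\tau)^d\gtrsim\gamma_T/L_T$, and \eqref{eq:decay} gives the reverse bound. Lemma~\ref{lem:embed} now provides an embedding with
\[
K\asymp\gamma_T/L_T,\qquad K\le T,\qquad K\to\infty,\qquad M^2\lesssim Te^{-\delta L_T}.
\]

\paragraph{The case $\log\gamma_T=o(L_T)$.} Here $L_T\to\infty$ and $T/(KM^2)\ge e^{\delta L_T/2}$. Theorem~\ref{thm:poly} with $L=\lfloor\delta L_T/44\rfloor$ gives $R_T^*\gtrsim B\sqrt{TKL_T}\asymp B\sqrt{T\gamma_T}$.

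\paragraph{The case $L_T=O(1)$.} Now $K\asymp\gamma_T$, and one hidden bump suffices. Fix a learner, and let $\mathbb P_0$ be the law of the interaction under \eqref{eq:env} with $g_t=0$. Let $\mathcal I$ be the index set of Lemma~\ref{lem:embed}. Since $\sum_i\phi_i=1$ and $|\mathcal I|\ge K/2$, there is $i\in\mathcal I$ for which $n_t=\sum_{t'\le t}\phi_i(z_{t'})$ satisfies $\E_0n_T\le2T/K$. The event $\mathcal E=\{n_T<8T/K\}$ then has $\mathbb P_0(\mathcal E)\ge3/4$.

Let $\mathbb P_1$ be the law under \eqref{eq:env} with
\[
g_t=\epsilon\,\phi_i\,\1\{n_{t-1}<8T/K\},\qquad\epsilon=c\sqrt{K/T}.
\]
By \eqref{eq:l2} and $M^2\lesssim T$, this environment satisfies Assumption~\ref{as:rkhs} for a small constant $c\le1/27$. Along every history, $\sum_tg_t(z_t)\le9\epsilon T/K$ and $\sum_tg_t(z_t)^2\le9c^2$.

Choose between the two environments with a uniform sign $\alpha$, so that $Y_t=\frac{1+\alpha}2g_t(z_t)+\xi_t$. The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ equals the expected absolute value of the final posterior mean of $\alpha$. By Lemma~\ref{lem:bit}, it is at most $\sqrt{45}\,c\le1/4$. Hence $\mathbb P_1(\mathcal E)\ge1/2$. On $\mathcal E$, the bump is present at every round. The regret against $z^{-1}(z^{(i)})$ under $\mathbb P_1$ is therefore at least
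\[
\frac{B\epsilon T}2\Big(\frac{w_0}2-\frac9K\Big)\gtrsim B\sqrt{TK}\asymp B\sqrt{T\gamma_T}.
\]
\qed

\section{Helper lemmas}
\subsection{Polynomial bumps and bounded noise}\label{app:basic}
\paragraph{Overview.} We recall a classical partition of unity. We then bound the information that observations with bounded noise carry about one sign.

Let $\vartheta_j=(2j-1)\pi/(2n)$ for $j\in[n]$, so that the points $\cos\vartheta_j$ are the zeros of $\mathrm{Ch}_n$. The Hermite--Fej\'er polynomials are
\[
h_j(y)=(1-y\cos\vartheta_j)\Big(\frac{\mathrm{Ch}_n(y)}{n(y-\cos\vartheta_j)}\Big)^2.
\]
They have degree less than $2n$, are non-negative on $[-1,1]$, sum to one, and satisfy $h_j(\cos\vartheta_{j'})=\1\{j=j'\}$ \cite[Chap.~14]{szego}. Bernstein's inequality for trigonometric polynomials gives
\begin{equation}\label{eq:bern}
h_j(\cos\vartheta)\ge1-2n|\vartheta-\vartheta_j|.
\end{equation}
For $i\in[n]^d$, put $\phi_i(y)=\prod_{m=1}^dh_{i_m}(y_m)$ and $z^{(i)}=(\cos\vartheta_{i_m})_{m\le d}$. The $\phi_i$ form a partition of unity on $[-1,1]^d$, and $\phi_i(z^{(i')})=\1\{i=i'\}$.

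\begin{lemma}[Information about one sign]\label{lem:bit}
Let $\alpha$ be a uniform sign independent of a $\sigma$-field $\mathcal G_0$. Let $\mathcal G_t$ be generated by $\mathcal G_{t-1}$ and $Y_t=a_t+\alpha b_t+\xi_t$. Here $a_t$ and $b_t$ are $\mathcal G_{t-1}$-measurable, and $\xi_t$ is independent of $(\mathcal G_{t-1},\alpha)$ with density $p(\xi)=\cos^2(\pi\xi/2)\1\{|\xi|\le1\}$. Then
\[
\E\big[\E[\alpha\mid\mathcal G_t]^2\big]\le20\sum_{t'\le t}\E b_{t'}^2.
\]
\end{lemma}
\begin{proof}
The process $m_t=\E[\alpha\mid\mathcal G_t]$ is a martingale with $m_0=0$. Condition on $\mathcal G_{t-1}$. Put $q=(1+m_{t-1})/2$, and let $p_\pm$ be the densities of $Y_t$ given $\alpha=\pm1$. If $q\in\{0,1\}$, the increment is zero. Otherwise, Bayes' rule and the inequality $qp_++(1-q)p_-\ge q(1-q)(p_++p_-)$ give
\[
\E[(m_t-m_{t-1})^2\mid\mathcal G_{t-1}]=\int\frac{4q^2(1-q)^2(p_+-p_-)^2}{qp_++(1-q)p_-}
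\le\int\frac{(p_+-p_-)^2}{p_++p_-}\le2\int(\sqrt{p_+}-\sqrt{p_-})^2.
\]
The function $\sqrt p$ is absolutely continuous on $\R$, and its derivative has squared $L^2$ norm $\pi^2/4$. The last expression is thus at most $2(2b_t)^2\pi^2/4\le20b_t^2$. Summing the orthogonal increments completes the proof.
\end{proof}

\subsection{Helper lemmas for stationary kernels}\label{app:spec}
\paragraph{Overview.} Assumption~\ref{as:spec} is in force throughout this subsection. We show that, at resolution $\tau$, the RKHS behaves like a space of polynomials of degree $N(\tau)$. Lemma~\ref{lem:dim} gives the upper bounds, and Lemmas~\ref{lem:embed} and~\ref{lem:mig} give the converse.

Fix $r_0\in(0,1]$ with $s(r_0)>0$. For integers $N\ge1$ and real $\tau>0$, define
\[
\chi(N)=\sup_{r_0\le r\le N}s(r)(r/N)^N,\qquad N(\tau)=\min\{N\ge1:\tau\chi(N)\le1\}.
\]
We have $\chi(N)>0$ and $\chi(N)\ge s(N)$. Since $s(r)\lesssim r^{-d-\kappa}$ for $r\ge r_0$, we also have $\chi(N)\lesssim N^{-d-\kappa}$. Hence $N(\tau)$ is finite and non-decreasing. As $\tau\to\infty$, it tends to infinity and satisfies $N(\tau)^d=o(\tau)$.

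\begin{lemma}[Dimension bounds]\label{lem:dim}
\leavevmode
\begin{enumerate}
\item[(a)] $d_\tau\lesssim N(\tau)^d$, and $\gamma_T\lesssim1+\int_0^{\log T}N(Te^{-l})^d\,dl$.
\item[(b)] Let $l\ge0$, and let $\A$ partition a subset of $[0,1]^d$ into cells of diameter at most $e^{-l/\kappa}/N(T)$. Then $D_T(\A)\lesssim N(Te^{-l})^d$.
\item[(c)] $\|\psi(x)-\psi(x')\|^2\lesssim\|x-x'\|^\kappa$ for $x,x'\in[0,1]^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the feature map $\psi(x)=(\omega\mapsto e^{\mathrm i\omega^\top x})$ in $L^2(S\,d\omega)$, viewed as a real Hilbert space. The tail condition gives, for $N\ge1$ and $h>0$,
\begin{equation}\label{eq:tail}
\int_{\|\omega\|>N}S\lesssim N^ds(N),\qquad\int_{\|\omega\|>N}\min\{4,h^2\|\omega\|^2\}\,S\lesssim N^ds(N)(hN)^\kappa.
\end{equation}
For the second bound, use $\int_0^\infty\min\{4,h^2r^2\}r^{-1-\kappa}dr\lesssim h^\kappa$. Taking $N=1$ and $h=\|x-x'\|$ proves (c), since the unit ball contributes at most $h^2$.

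Fix $N$ and put $N'=\lceil e\sqrt dN\rceil$. Let $E$ be the real span of the monomials in $\mathrm i\omega$ of total degree at most $N'$, each multiplied by $\1\{\|\omega\|\le N\}$. Then $\dim E\lesssim N^d$. Let $\Pi$ be the orthogonal projection onto $E^\perp$.

The Taylor remainder $e^{\mathrm ia}-\sum_{j\le N'}(\mathrm ia)^j/j!$ and its derivative are both at most $2|a|^{N'}/N'!$ in modulus. If $|a|\le\sqrt d\|\omega\|$ and $\|\omega\|\le N$, this is at most $2(\|\omega\|/N)^N$. Moreover,
\[
\int_{\|\omega\|\le N}(\|\omega\|/N)^{2N}S\lesssim N^d\chi(N).
\]
Indeed, the integrand is $O(\chi(N))$ when $\|\omega\|\ge r_0$, and the ball of radius $r_0$ contributes at most $(r_0/N)^N\le\chi(N)/s(r_0)$. Combining these facts with \eqref{eq:tail}, for $\|x-x'\|\le h\le1/N$ we get
\begin{equation}\label{eq:resid}
\|\Pi\psi(x)\|^2\lesssim N^d\chi(N),\qquad\|\Pi(\psi(x)-\psi(x'))\|^2\lesssim N^d\chi(N)(hN)^\kappa.
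\end{equation}

Now let $0\preceq W\preceq\Sigma(P)$. The operator $W(W+I/\tau)^{-1}$ is bounded above by both $I$ and $\tau W$. Taking its trace separately on $E$ and $E^\perp$ gives
\begin{equation}\label{eq:trace}
\tr[W(\Sigma(P)+I/\tau)^{-1}]\le\tr[W(W+I/\tau)^{-1}]\le\dim E+\tau\tr(\Pi W\Pi).
\end{equation}
With $W=\Sigma(P)$ and $N=N(\tau)$, \eqref{eq:resid} and \eqref{eq:trace} yield $d_\tau\lesssim N(\tau)^d$. Next, we apply the identity
\[
\log\det(I+T\Sigma(P))=\int_0^T\tr[\Sigma(P)(\Sigma(P)+I/\tau)^{-1}]\,\frac{d\tau}\tau
\]
to the empirical distribution $P$ of $T$ points. Using $d_\tau\le\tau$ on $(0,1]$ proves the rest of (a).

For (b), note that $W_\A(P)=\frac12\E[(\psi(x)-\psi(x'))(\psi(x)-\psi(x'))^\top]$, where a cell is drawn from $P$ and $x,x'$ are independent draws from $P$ conditioned on that cell. Take $N=N(Te^{-l})\le N(T)$ and $h=e^{-l/\kappa}/N(T)$. Then $(hN)^\kappa\le e^{-l}$, so \eqref{eq:resid} gives
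\[
T\tr(\Pi W_\A(P)\Pi)\lesssim N^d\,Te^{-l}\chi(N)\le N^d.
\]
The claim follows from \eqref{eq:trace}.
\end{proof}

\begin{lemma}[Embedding of polynomials]\label{lem:embed}
There are $w\in\Hk$ and $w_0>0$, with $\|w\|_k\le1$ and $w\ge w_0$ on $\X$, such that the following holds for all large $\tau$. There are an integer $n\asymp N(\tau)$ with $K=n^d\le\tau$, a homeomorphism $z:\X\to[-1,1]^d$, and a number $M\ge1$ with $M^2\lesssim\tau$, for which \eqref{eq:embed} holds. Moreover, there is $\mathcal I\subset[n]^d$ with $|\mathcal I|\ge K/2$ such that
\begin{equation}\label{eq:l2}
\Big\|w\sum_{i\in\mathcal I}a_i\,\phi_i\circ z\Big\|_k^2\le\frac{2M^2}K\|a\|_2^2\qquad\text{for all }a\in\R^{\mathcal I}.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $F(x)=\int e^{\mathrm i\omega^\top x}\hat F(\omega)\,d\omega$ is real, that $\hat F\in L^2$ is supported in the ball of radius $r$, and that $s(r)>0$. The feature map in the previous proof and Plancherel's theorem give
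\begin{equation}\label{eq:fourier}
\|F\|_k^2\le\int_{\|\omega\|\le r}|\hat F|^2/S\le C_1\|F\|_{L^2(\R^d)}^2/s(r)
\end{equation}
for a constant $C_1$. Let $w(x)$ be a positive multiple of $\int_{\|\omega\|\le r_0/(2\sqrt d)}\cos(\omega^\top x)\,d\omega$, scaled so that $\|w\|_k\le1$. It lies in $L^2(\R^d)$. It is bounded below by a positive constant on $\X$, because $|\omega^\top x|\le1/2$ there.

Put $N=N(\tau)-1$ and $n=\lfloor N/(51d)\rfloor$. For large $\tau$, we have $1\le n\asymp N(\tau)$ and $n^d\le\tau$. Since $\tau\chi(N)>1$, some $r\in[r_0,N]$ satisfies $(N/r)^N\le\tau s(r)$. Define
\[
\beta=\min\Big\{\frac\pi2,\frac r{16n\sqrt d}\Big\},\qquad z(x)=\Big(\frac{\sin(\beta(2x_m-1))}{\sin\beta}\Big)_{m\le d}\quad(x\in\R^d).
\]
This maps $[0,1]^d$ homeomorphically onto $[-1,1]^d$. For $g\in\mathcal P_n$, the function $g\circ z$ is a trigonometric polynomial whose frequencies have norm at most $8n\beta\sqrt d\le r/2$. The spectrum of $w\cdot(g\circ z)$ therefore lies in the ball of radius $r$.

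We claim that $|g\circ z|\le\Lambda\|g\|_\infty$ on all of $\R^d$, where $\Lambda=(N/r)^{N/2}\ge1$. If $\beta=\pi/2$, this holds because $z(\R^d)=[-1,1]^d$. Otherwise we use Chebyshev's inequality: a polynomial of degree $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2y)^m$ on $[-y,y]$ for $y\ge1$. Applying it in each variable bounds the growth factor by
\[
(2/\sin\beta)^{4nd}\le(\pi/\beta)^{4nd}=(16\pi n\sqrt d/r)^{4nd}\le\Lambda.
\]
By \eqref{eq:fourier} and $\Lambda^2\le\tau s(r)$, the bound \eqref{eq:embed} holds with $M^2=C_1\|w\|_{L^2}^2\tau$. This is at least $1$ for large $\tau$.

Applying the claim to all the polynomials $\sum_i\pm\phi_i$ shows that $\sum_i|\phi_i\circ z|\le\Lambda$ on $\R^d$. Hence at least half of the indices satisfy $\int w^2|\phi_i\circ z|\le2\Lambda\|w\|_{L^2}^2/K$. Let $\mathcal I$ be the set of these indices. By the Cauchy--Schwarz inequality,
\[
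\int w^2\Big(\sum_{i\in\mathcal I}a_i\,\phi_i\circ z\Big)^2\le\Lambda\sum_{i\in\mathcal I}a_i^2\int w^2|\phi_i\circ z|\le\frac{2\Lambda^2\|w\|_{L^2}^2}K\|a\|_2^2.
\]
Now \eqref{eq:fourier} gives \eqref{eq:l2}.
\end{proof}

\begin{lemma}[Lower bound on the MIG]\label{lem:mig}
For all $\tau\ge1$ and $l\ge1$, we have $l\,N(\tau)^d\lesssim\gamma_{\tau e^l}$.
\end{lemma}
\begin{proof}
We use the inequality $\log(1+ce^l)\ge cl$ for $c\in(0,1]$. If $\tau$ is below the threshold of Lemma~\ref{lem:embed}, then $N(\tau)$ is bounded. Repeating a single point gives $\gamma_{\tau e^l}\ge\frac12\log(1+k(0,0)e^l)\gtrsim l$, as required.

Otherwise, apply Lemma~\ref{lem:embed}. Let $\mathbf K$ be the Gram matrix of the points $x^{(i)}=z^{-1}(z^{(i)})$ for $i\in\mathcal I$, and let $F_a$ be the function in \eqref{eq:l2}. The reproducing property gives
\[
w_0\|a\|_2^2\le\sum_{i\in\mathcal I}a_iF_a(x^{(i)})\le\|F_a\|_k\sqrt{a^\top\mathbf Ka}.
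\]
Hence $\mathbf K\succeq\frac{w_0^2K}{2M^2}I$. Put $T'=\lceil\tau e^l\rceil\ge K$, and repeat each of these points $\lfloor T'/K\rfloor\ge T'/(2K)$ times. Since $M^2\lesssim\tau$,
\[
\gamma_{T'}\ge\frac K4\log\Big(1+\frac{w_0^2T'}{4M^2}\Big)\gtrsim Kl\asymp l\,N(\tau)^d.\qedhere
\]
\end{proof}

\end{document}
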